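\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[total={6.35in,8.6in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\eo{\eta^{\mathrm{opt}}}
\def\tX{\tilde X}
\def\tT{\tilde T}
\def\cP{\mathcal P}
\def\cD{\mathcal D}
\def\cE{\mathcal E}
\def\tE{\widetilde E}
\def\ii{\mathrm i}

\begin{document}

\title{\large\textbf{On the Least Possible Bias in Estimating the Maximal $t$-Year Survival
Probability of Linear Regimes from a Randomized Trial}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum of a Kaplan--Meier estimator over linear treatment regimes tends to overstate the best
$t$-year survival probability, and kernel smoothing has been used to reduce this bias. We determine
how far it can be reduced. Consider a trial with equal randomization, independent censoring and a
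fixed number of continuous covariates. Suppose that the value function has a unique nondegenerate
maximum, near which it has H\"older smoothness $\beta+1$ for a known $\beta\ge1$. Among estimators
whose second moment grows at most polynomially in the sample size $n$, the least worst-case bias
has exact order
\[
b_n=n^{-\beta(\beta+1)/(2\beta+1)}(\log n)^{-(\beta+1)^2/(2\beta+1)}.
\]
It is attained with the asymptotic variance of the Kaplan--Meier estimator at the true optimal
regime. With two derivatives, the order $n^{-2/3}$ can therefore be improved by a factor
$(\log n)^{4/3}$ and no more. A bias of order $1/n$ is attainable exactly when $\beta$ is at least
the golden ratio. For smaller $\beta$, the least worst-case coverage error of a one-sided
Wald-type confidence limit has order $\sqrt n\,b_n$.
\end{abstract}

\section{Introduction}

Whether treatment should be individualized is often judged by estimating the survival probability
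under the best regime in a given class. When the same data select the regime and evaluate it, the
estimate is optimistic. For example, in one simulation of \citet[Table 1]{JLSD}, with 250
patients, the maximal two-year survival probability is $0.605$. The maximum of a weighted
Kaplan--Meier estimator over linear regimes averages $0.645$, which is about one standard deviation
too high, and the nominal 95\% interval has coverage $0.839$. After those authors smooth the regime
indicator with a normal kernel, the average is $0.612$ and the coverage is $0.968$. Their theory
shows that the two estimators differ by $o_p(n^{-1/2})$, so it does not distinguish between them.

This leads us to ask how much of the bias can be removed, by smoothing or by any other device.
Value search \citep{Zhang} maximizes a discontinuous criterion. In the cube-root theory of
\citet{KP}, the gain from such a search is of order $n^{-2/3}$, and a normal kernel with bandwidth
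of order $n^{-1/3}$ changes the value by the same order. Following \citet{Horowitz},
\citet{Crippa} showed that a higher-order kernel gives a threshold rule with regret of order
$n^{-2\beta/(2\beta+1)}$ when the value function has $\beta+1$ derivatives, $\beta\ge2$ being an
integer. If a rule is evaluated on fresh data, its expected regret becomes the magnitude of the
bias. This exponent is below one for every $\beta$.

Other work on the optimal value, including \citet{LvdL}, \citet{Whitehouse} and \citet{CCG}, gives
conditions for a centered normal limit at rate $\sqrt n$. \citet{DL} reduce the bias of sample
optimal values by smoothing. On the negative side, \citet{HP} rule out asymptotically unbiased
estimation at points where a functional is not differentiable, as happens with ties between
regimes. We assume that the optimal regime is unique. \citet{DSH} give lower bounds for the
bias--variance trade-off in several nonparametric models, and \citet{JH} relate bias correction in
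the binomial model to approximation theory. We are not aware of an earlier determination of the
least bias for the optimal value of a regular value search problem.

In this article, we show that the least worst-case bias has the order $b_n$ stated in the
abstract, logarithmic factor included. The model is an equally randomized trial with independent
censoring and a smooth, nondegenerate optimum. The lower bound covers every estimator with a
polynomially bounded second moment. The upper bound is attained by adding to a Kaplan--Meier
estimator a nearly unbiased estimate of the regret of a pilot regime. For every $\beta>1$ the
exponent of $b_n$ exceeds the regret exponent $2\beta/(2\beta+1)$; at $\beta=2$ they are $6/5$ and
$4/5$. We also find the consequence for one-sided confidence limits.

Several of our tools are known. The use of polynomial approximation for nonsmooth functionals goes
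back to \citet{LNS} and \citet{CL}. Unbiased estimation of a band-limited approximation appears in
\citet{ZL} for the Gaussian shift model, and the Poisson estimator of an exponential is described
in \citet{Beskos}. Discarding products of many fine-scale terms is in the spirit of the truncated
higher-order influence functions of \citet{Robins}. The additional difficulty here is that the
gradient of the value function is not estimable at rate $\sqrt n$, and yet it must be used at a
resolution much finer than its optimal bandwidth. We handle this by writing the maximum as an
integral and joining all bandwidths in one analytic function.

Section~\ref{sec:method} constructs the estimator, and Section~\ref{sec:theory} states the
results. Section~\ref{sec:example} describes the trials that give the lower bounds.
Section~\ref{sec:discussion} discusses limitations. The regularity conditions and proofs are in
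the Appendix.

\section{Estimation of the Maximal Survival Probability}\label{sec:method}

\subsection{Notation and Assumption}

A patient has covariates $X\in\mathbb R^p$, treatment $A\in\{0,1\}$, potential survival times
$T^*(0),T^*(1)$ and a censoring time $C$ with survival function $S_C$. Put $T=T^*(A)$,
$\tT=\min(T,C)$ and $\delta=I(T\le C)$. We observe $n$ independent copies of
$O=(X,A,\tT,\delta)$, and write $N(s)=I(\tT\le s,\delta=1)$ and $Y(s)=I(\tT\ge s)$.

For nonzero $\eta=(\eta_0,\dots,\eta_p)^T$, let $g_\eta(X)=I(\eta^T\tX\ge0)$, where
$\tX=(1,X^T)^T$, and let $S^*(s;\eta)=P[T^*\{g_\eta(X)\}>s]$. The time $t$ is fixed. The value
function and our target are
\[
V(\eta)=S^*(t;\eta),\qquad \Psi=\max_{\|\eta\|=1}V(\eta)=V(\eo).
\]
For $\beta\ge1$ and a large constant $M$, let $\cP=\cP(p,\beta,M)$ be the set of laws satisfying
conditions A1--A5 in the Appendix. These require randomization with probability $1/2$, independent
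censoring, bounded covariates and a continuously distributed index $\eta^T\tX$ for $\eta$ near
$\eo$. They also require that $V$ have a unique nondegenerate maximum and be of class
$C^{\beta+1}$ near it.

With equal randomization, the inverse propensity score weighted estimator of \citet{JLSD} is the
Kaplan--Meier estimator among the patients whose treatment agrees with the regime:
\[
\widehat S_I(u;\eta)=\prod_{s\le u}\Big\{1-\frac{\sum_iI_{\eta i}\,dN_i(s)}
{\sum_iI_{\eta i}Y_i(s)}\Big\},\qquad I_\eta=I\{A=g_\eta(X)\},
\]
with $0/0=0$. Throughout, we use the scales
\begin{equation}\label{eq:scales}
L=\Big(\frac{\log n}{n}\Big)^{1/(2\beta+1)},\qquad \rho=L^\beta,\qquad
b_n=\Big(\frac{\rho}{\log n}\Big)^{\beta+1}.
\end{equation}
Note that $\rho\le L$ and $nL\rho^2=\log n$.

\subsection{Estimation Procedure}

Split the data into an evaluation half and a training half, each of size
$n_1=\lfloor n/2\rfloor$. Divide the training half into $2p+8$ blocks of size
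$n_0=\lfloor n_1/(2p+8)\rfloor$. Define
\[
m(O;\eta)=2I_\eta I(\tT>t),\qquad U(\eta)=E\,m(O;\eta)=S_C(t)V(\eta).
\]
Let $K$ be a $C^\infty$ kernel supported in the unit ball of $\mathbb R^{p+1}$, with integral one
and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Take $K\ge0$ if $\beta=1$. Put
$m_\ell(O;\eta)=\int m(O;\eta-\ell v)K(v)\,dv$.

\emph{The pilot regime.} Let bars denote averages over the first block. Take an $n^{-1}$-net of
the unit sphere with $O(n^p)$ points, and retain the points at which $\bar m$ is within $n^{-1/4}$
of its maximum over the net. Let $\hat\eta$ minimize $\|\nabla\bar m_L\|$ among the retained
points. Its regret is $R=\Psi-V(\hat\eta)$. Let the columns of $Q$ be an orthonormal basis of the
orthogonal complement of $\hat\eta$.

\emph{The maximum as an integral.} For small constants $\epsilon\in(0,1/4)$ and $c_*>0$, set
$r=\rho n^\epsilon$ and $h=\rho/(c_*\log n)$. Let $\chi$ be a real, even $C^\infty$ function that
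is supported in the unit ball of $\mathbb R^p$ and equals one near zero. Define
\begin{align}
\kappa_h(y)&=(2\pi h)^{-p}\int\chi(\xi)\exp(\ii\xi^Ty/h)\,d\xi,\qquad y\in\mathbb C^p,
\label{eq:kappa}\\
F(v)&=\int_{\|\gamma\|\le r}\kappa_h\{\nabla v(\gamma)\}\,\{v(\gamma)-\gamma^T\nabla v(\gamma)\}
\det\{-\nabla^2v(\gamma)\}\,d\gamma .\label{eq:F}
\end{align}
For a strongly concave $v$, the substitution $y=\nabla v(\gamma)$ turns $F(v)$ into a kernel
average of the Legendre transform of $v$ around $y=0$. Thus $F(v)$ approximates $\max v$. Unlike
the maximum, it also makes sense for complex $v$.

\emph{Joining the bandwidths.} Let $\ell_j=2^{-j}L$, and let $J$ be the least positive integer
with $\ell_J\le h$. For $\gamma\in\mathbb R^p$ and $z\in\mathbb C$, put
\[
\omega_j(O;\gamma)=m_{\ell_j}(O;\hat\eta+Q\gamma)-m_{\ell_j}(O;\hat\eta),\qquad
\omega(O;\gamma,z)=\omega_0+\sum_{j=1}^Jz^j(\omega_j-\omega_{j-1}).
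\]
Write $\tE$ for expectation given the first block, and let
$v_z(\gamma)=\tE\,\omega(O;\gamma,z)$ for a new observation $O$.

We form an estimator $\widehat F(z)$ of $F(v_z)$ from $p+2$ new blocks. In \eqref{eq:F}, replace
$v_z-\gamma^T\nabla v_z$ and each of the $p$ rows of $\nabla^2v_z$ by its sample version, using a
different block for each. In \eqref{eq:kappa}, replace $\exp(\ii\xi^T\nabla v_z/h)$ by
\begin{equation}\label{eq:poisson}
\prod_{k=1}^{\nu}\Big\{1+\frac{\ii\xi^T\nabla\omega(O_k;\gamma,z)}{\mu h}\Big\},
\end{equation}
where the $O_k$ come from the last of these blocks and $\nu$ is an independent Poisson variable
with mean $\mu=n_0/2$. Then $\widehat F(z)$ is a polynomial in $z$. Let $d$ be the least integer
with
\begin{equation}\label{eq:d}
2^{(\beta-\epsilon)d}\ge\rho^{1-\beta}n^{(p+5)\epsilon}.
\end{equation}
Let $\widehat D$ be the real part of the sum of the coefficients of $z^0,\dots,z^d$, projected
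onto $[-1,1]$. If $\nu>n_0$, set $\widehat D=0$. This is our estimator of $S_C(t)R$.

\emph{Removing the censoring factor.} Cut one more block into $l=\lceil\log^2n\rceil$ groups of
size $\lfloor n_0/l\rfloor$. Let $\widehat S_{C,k}$ be the Kaplan--Meier estimator of $S_C(t)$
from group $k$, and set
\[
\widehat H=\sum_{j=0}^{l}\prod_{k=1}^j(1-\widehat S_{C,k}),\qquad \widehat R=\widehat H\widehat D.
\]

\emph{The estimator.} Compute two copies $\widehat R_1,\widehat R_2$ from the same pilot, with
disjoint blocks and independent Poisson variables. With $\widehat S_I$ computed on the evaluation
half, put
\[
\widehat\Psi_1=\widehat S_I(t;\hat\eta)+(\widehat R_1+\widehat R_2)/2 .
\]
Exchange the two halves to obtain $\widehat\Psi_2$. Our estimator $\widehat\Psi_B$ is the
projection of $(\widehat\Psi_1+\widehat\Psi_2)/2$ onto $[0,1]$.

One training block is still unused. On it, let $\bar N$ and $\bar Y$ be the averages of
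$I_{\hat\eta}N$ and $I_{\hat\eta}Y$, and compute
$\hat\sigma^2=\widehat S_I(t;\hat\eta)^2\int_0^td\bar N/\bar Y^2$. For $\alpha\in(0,1)$ and
$z_\alpha=\Phi^{-1}(1-\alpha)$, our lower confidence limit is
\begin{equation}\label{eq:limit}
\widehat\Psi_1-z_\alpha\{\hat\sigma^2/n_1+(\widehat R_1-\widehat R_2)^2/4\}^{1/2}.
\end{equation}

\section{Asymptotic Properties}\label{sec:theory}

In all three theorems, $p\ge1$ and $\beta\ge1$ are fixed, and $M$ is at least a constant
$M_0(p,\beta)$. Estimators and confidence limits may be randomized.

\begin{theorem}\label{th:lower}
Let $\widehat\Psi$ be any sequence of estimators with
$\sup_{P\in\cP}E_P\widehat\Psi^2\le n^\lambda$ for some fixed $\lambda$ and all large $n$. Then
\begin{enumerate}
\item[(i.)] there is $c=c(\beta,\lambda)>0$ such that
$\sup_{P\in\cP}|E_P\widehat\Psi-\Psi(P)|\ge c\,b_n$ for all large $n$;
\item[(ii.)] for every positive sequence $\varepsilon_n\to0$, there is a single $P\in\cP$ such
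that $|E_P\widehat\Psi-\Psi(P)|\ge\varepsilon_nb_n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:upper}
The constants $\epsilon$ and $c_*$ can be chosen, depending only on $(p,\beta,M)$ and the kernels,
so that as $n\to\infty$,
\begin{enumerate}
\item[(i.)] $\sup_{P\in\cP}|E_P\widehat\Psi_B-\Psi(P)|=O(b_n)$;
\item[(ii.)] $\sup_{P\in\cP}nE_P\{\widehat\Psi_B-\widehat S_I(t;\eo)\}^2\to0$, where
$\widehat S_I$ uses all $n$ patients;
\item[(iii.)] for each $P\in\cP$, $\sqrt n(\widehat\Psi_B-\Psi)\to^dN\{0,\sigma^2(\eo)\}$, where
$\sigma^2(\eta)$ is the asymptotic variance of $\widehat S_I(t;\eta)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:lower} applies to every estimator with values in $[0,1]$. This includes the
smoothed weighted Kaplan--Meier estimator of \citet{JLSD} with any data-driven bandwidth. It also
includes their augmented estimators, and any jackknife or bootstrap correction, after projection
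onto $[0,1]$. At $\beta=1$ we have $b_n=n^{-2/3}(\log n)^{-4/3}$. In general $b_n=O(1/n)$ if and
only if $\beta^2\ge\beta+1$, that is, $\beta\ge(1+\sqrt5)/2$.

We say that a sequence of lower confidence limits $\widehat\Psi_L$ is of \emph{Wald type} if, for
some numbers $\varsigma_P>0$ that are bounded over $\cP$,
\[
\sup_{P\in\cP}\sup_x\big|P\{\sqrt n(\widehat\Psi_L-\Psi)/\varsigma_P\le x\}-\Phi(x+z_\alpha)\big|\to0 .
\]
This is a first-order requirement, and it permits any adjustment that is uniformly
$o_p(n^{-1/2})$ when $\varsigma_P$ is bounded below. The coverage error is
$e_n=\sup_{P\in\cP}|P(\widehat\Psi_L\le\Psi)-(1-\alpha)|$.

\begin{theorem}\label{th:cover}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i.)] Every limit of Wald type has $\liminf_ne_n/(\sqrt n\,b_n)>0$.
\item[(ii.)] With the constants chosen in the proof of Theorem~\ref{th:upper}, the limit
\eqref{eq:limit} is of Wald type and has $e_n=O(\sqrt n\,b_n+n^{-1/2+\epsilon'})$ for every
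$\epsilon'>0$.
\end{enumerate}
\end{theorem}

For $1\le\beta<(1+\sqrt5)/2$, the optimal coverage error among limits of Wald type therefore has
exact order $\sqrt n\,b_n$. In this range the usual order $n^{-1/2}$ is unattainable.

\section{A Least Favorable Example}\label{sec:example}

Let $\mathcal F$ be the open ball of radius $1/4$ around the identity function in
$C^\beta[-1,1]$. Each $f\in\mathcal F$ has $f'\ge3/4$ and a single zero $x_0\in[-1/4,1/4]$. For
$f\in\mathcal F$ and $|w|\le1/16$, define a trial $P_{f,w}$ satisfying A1 as follows. The vector
$X$ is uniform on $[-1,1]^p$, and $C$ is uniform on $(0,2t)$. Given $X$, the potential times are
independent, and $T^*(a)$ is uniform on $(t,2t)$ with probability
\[
1/2+w+af(X_1)/8\ \in[1/4,3/4]
\]
and uniform on $(0,t)$ otherwise. The best regime gives treatment 1 when $X_1\ge x_0$, and
$\Psi=1/2+w+\int_{x_0}^1f/16$.

Fix an infinitely differentiable $f\in\mathcal F$. Let $\psi$ be a $C^\infty$ function with values
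in $[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For a small constant
$c_1>0$, put $\tau=c_1\rho/\log n$ and
\[
f_\theta(x)=f(x)+c_1\tau^\beta f'(x)\sin\{f(x)/\tau\}-\theta\,\psi\{(x-x_0)/L\}.
\]
We use the values $\theta_j=j\pi\tau$ for $0\le j\le k_n=\lceil\log n\rceil$, so that
$\theta_j\le2\pi c_1\rho$. The $k$th derivatives of the two perturbations are
$O(c_1\tau^{\beta-k})$ and $O(c_1L^{\beta-k})$. Hence, when $c_1$ is small, all the
$f_{\theta_j}$ lie in any prescribed $C^\beta$ neighborhood of $f$, for all large $n$.

For small $c_1$, the point $x_j=f^{-1}(\theta_j)$ is within $L/2$ of $x_0$, so it is the zero of
$f_{\theta_j}$. Integrating $f_{\theta_j}$ from $x_j$ to $1$ gives
\begin{equation}\label{eq:osc}
\Psi(P_{f_{\theta_j},w})=\Psi_0+w+G(\theta_j)+(-1)^j\Delta,\qquad
\Delta=c_1\tau^{\beta+1}/16=c_1^{\beta+2}b_n/16,
\end{equation}
where $\Psi_0$ depends on neither $j$ nor $w$, and
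\[
16\,G(\theta)=\theta\Big\{f^{-1}(\theta)-x_0-L\int_0^1\psi\Big\}-\int_{x_0}^{f^{-1}(\theta)}f .
\]
Each derivative of $G$ is bounded near zero, uniformly in $n$. As $\theta$ grows, the optimal
threshold moves across a fixed ripple in the treatment effect, and $\Psi$ alternates around a
smooth curve. The proofs show that the mean of an estimator cannot follow these alternations, even
when everything except $\theta$ is known.

\section{Discussion}\label{sec:discussion}

We have found the order of the least bias for the maximal $t$-year survival probability in a
regular randomized trial. When only two derivatives of the value function are assumed, no
correction can improve on $n^{-2/3}$ by a power of $n$. With more derivatives it can, and the
asymptotic variance does not increase.

The lower bounds remain valid in any larger model, such as one with unknown propensity scores. In
the example the best linear regime is best among all regimes. The lower bounds therefore also apply
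to the unrestricted optimal value, in any model that contains the laws $P_{f,w}$.

The upper bounds are proved only for one decision point, equal randomization, independent
censoring and known $\beta$ and $M$. The estimator serves to establish the rate, and we make no
claim about its performance at practical sample sizes. The limit \eqref{eq:limit} evaluates the
pilot on half of the data, so its standard error is larger by a factor $\sqrt2$.
Theorem~\ref{th:cover} does not address two-sided intervals, whose two tail errors may cancel.
Adaptation to $\beta$ and dynamic regimes remain to be studied.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Theorems}

A function is in $C^s$ if it has bounded continuous derivatives up to order $\lfloor s\rfloor$
and, for noninteger $s$, those of top order are H\"older with exponent $s-\lfloor s\rfloor$. Its
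norm is the largest of the corresponding supremum norms and H\"older constants. The class $\cP$ is
defined by the following conditions.
\begin{enumerate}
\item[A1.] $A$, $C$ and $(X,T^*(0),T^*(1))$ are mutually independent, and $P(A=1)=1/2$. The times
$C$, $T^*(0)$ and $T^*(1)$ are positive and have continuous distributions.
\item[A2.] $\|\tX\|\le M$, $S_C(t)\ge1/M$, and $1/M\le V(\eta)\le1-1/M$ for all $\eta$.
\item[A3.] For some unit vector $\eo$, $V(\eo)-V(\eta)\ge\|\eta-\eo\|^2/M$ for all unit $\eta$.
\item[A4.] On $\mathcal B=\{\eta\in\mathbb R^{p+1}:\|\eta-\eo\|<1/M\}$, the $C^{\beta+1}$ norm of
$V$ is at most $M$, and $v^T\nabla^2V(\eta)v\le-\|v\|^2/M$ for all $v\perp\eo$.
\item[A5.] $P(|\eta^T\tX|\le x)\le Mx$ for all $\eta\in\mathcal B$ and $x>0$.
\end{enumerate}
Below, $n$ is large and $\|\cdot\|_q$ is the $L_q$ norm. The positive constants $c,c'$ and those
implied by $\lesssim$ do not depend on $n$ or on $P\in\cP$.

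\subsection{Proof of Theorem 1}

\begin{lemma}\label{le:member}
There is $M_0(p,\beta)$ such that every $P_{f,w}$ belongs to $\cP$ when $M\ge M_0$.
\end{lemma}

\begin{proof}
Conditions A1 and A2 are immediate. We have $V(\eta)=1/2+w+E\{f(X_1)g_\eta(X)\}/8$, and $\eo$ is
the unit vector in the direction of $e=(-x_0,1,0,\dots,0)^T$. Near $\eo$ we have $\eta_1\ge1/2$,
which gives A5.

For A3, let $\eta$ be a unit vector and $\varpi=P\{g_\eta(X)\ne g_{\eo}(X)\}$. Since
$|f(x)|\ge3|x-x_0|/4$, we have $V(\eo)-V(\eta)\gtrsim\varpi^2$. If $\eta_1\le0$, then $g_\eta$ is
nonincreasing in $X_1$, so $\varpi\ge3/8$. If $\eta_1>0$, write $\eta=\eta_1e+\zeta$, so that
$\zeta_1=0$ and $\|\eta-\eo\|\le2\|\zeta\|\lesssim1$. The two thresholds for $X_1$ differ by at
least $|\zeta^T\tX|$. Hence $\varpi\ge E\min(|\zeta^T\tX|,3/4)/2\gtrsim\|\zeta\|$, and A3 follows.

For A4, let $x_\eta=-(\eta_0+\sum_{j\ge2}\eta_jX_j)/\eta_1$. Near $\eo$ we have
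$V(\eta)=1/2+w+E\int_{x_\eta}^1f/16$. This function has bounded $C^{\beta+1}$ norm, and
\[
-16\nabla^2V(\eta)=E\{f'(x_\eta)\nabla x_\eta\nabla x_\eta^T+f(x_\eta)\nabla^2x_\eta\}.
\]
At $\eo$, $\nabla x_\eta=-(1,x_0,X_2,\dots,X_p)^T/\eta_1$. If $v\perp\eo$, then $v_1=x_0v_0$, and
so $E(v^T\nabla x_\eta)^2\ge\|v\|^2/3$ there. Since $f'\ge3/4$ and
$|f(x_\eta)|\lesssim\|\eta-\eo\|$, A4 holds on a ball of fixed radius.
\end{proof}

For a sequence $(a_j)$, define
$\cD a_j=2^{-k_n}\sum_{j=0}^{k_n}(-1)^j\binom{k_n}{j}a_j$. Then $|\cD a_j|\le\max_j|a_j|$,
$\cD1=0$ and $\cD(-1)^j=1$. The operator $\cD$ is a product of $k_n$ halved differences, none of
which increases the maximum norm. Hence, for a smooth $\varphi$ and $1\le k\le k_n$,
\begin{equation}\label{eq:diff}
|\cD\varphi(\theta_j)|\le(\pi\tau/2)^k\sup_{0\le\theta\le\theta_{k_n}}|\varphi^{(k)}(\theta)|.
\end{equation}

\begin{lemma}\label{le:smooth}
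Let $w(\theta)$ be a real polynomial with $w(0)=0$ and $|w(\theta)|\le\rho\sqrt L$ for complex
$|\theta|\le2\rho$. Let $E_\theta$ denote expectation under $P_{f_\theta,w(\theta)}$. For every
$\lambda'>0$, if $c_1$ is small enough, then every statistic $Z$ satisfies
$|\cD E_{\theta_j}Z|\le n^{-\lambda'}(E_0Z^2)^{1/2}$.
\end{lemma}

\begin{proof}
Let $B=I(T>t)$. The data can be generated from the triples $(X_i,A_i,B_i)$ and independent noise
whose law does not depend on $(f,w)$. Let $\varpi\in[1/4,3/4]$ be the conditional mean of $B$
given $(X,A)$ at $\theta=0$. The likelihood ratio of one triple, relative to $\theta=0$, is
\[
1+\big[w(\theta)-A\theta\psi\{(X_1-x_0)/L\}/8\big]\frac{B-\varpi}{\varpi(1-\varpi)} .
\]
Thus $E_\theta Z$ extends to a polynomial in $\theta$. For complex $|\theta|\le2\rho$, the mean
squared modulus of this ratio is at most $1+12\rho^2L$. Since $n\rho^2L=\log n$, the
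Cauchy--Schwarz inequality bounds the polynomial by $n^6(E_0Z^2)^{1/2}$ on that disc. Apply
Cauchy's estimate on circles of radius $\rho$, and then \eqref{eq:diff} with $k=k_n\le2\log n$:
\[
|\cD E_{\theta_j}Z|\le\Big(\frac{\pi\tau k_n}{2\rho}\Big)^{k_n}n^6(E_0Z^2)^{1/2}
\le(\pi c_1)^{k_n}n^6(E_0Z^2)^{1/2}.
\]
It suffices to take $\pi c_1\le e^{-\lambda'-6}$.
\end{proof}

Take $w=0$ and $Z=\widehat\Psi$. For small $c_1$, Lemma~\ref{le:smooth} gives
$\cD E_{\theta_j}\widehat\Psi=o(b_n)$. By \eqref{eq:diff} with $k=\lceil\beta\rceil+2$, also
$\cD G(\theta_j)=o(b_n)$. Applying $\cD$ to \eqref{eq:osc}, we obtain
\begin{equation}\label{eq:local}
\max_j|E_{\theta_j}\widehat\Psi-\Psi(P_{f_{\theta_j},0})|\ge\Delta/2
\end{equation}
for all large $n$. With $f$ equal to the identity, this proves (i).

For (ii), start with a closed ball contained in $\mathcal F$ whose center $f$ is infinitely
differentiable. Choose $c_1$ so small that the $f_{\theta_j}$ lie in its interior. By
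\eqref{eq:local}, for every sufficiently large $n$ one of them has absolute bias greater than
$\varepsilon_nb_n$. Fix such an $n$. The bias is then continuous in $f$, because the likelihood
ratios and $\Psi$ are continuous in the supremum norm. So the inequality persists on a smaller
closed ball centered at this $f_{\theta_j}$, which is again infinitely differentiable. Repeat the
step with increasing $n$ and radii tending to zero. The nested balls have a common point
$f_\infty$, and $P_{f_\infty,0}$ satisfies (ii).

\subsection{Proof of Theorem 2}

We first record a uniform version of the usual Kaplan--Meier expansion. Let
$\Lambda^*=-\log S^*$ and $y_\eta(s)=E\{I_\eta Y(s)\}=S^*(s;\eta)S_C(s)/2$, which is at least
$1/(2M^2)$ on $[0,t]$. Put
\[
\phi_\eta(O)=-V(\eta)\int_0^t\frac{I_\eta\{dN(s)-Y(s)\,d\Lambda^*(s;\eta)\}}{y_\eta(s)} .
\]
This function is uniformly bounded and has mean zero. Its variance is
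$\sigma^2(\eta)=V(\eta)^2\int_0^td\Lambda^*/y_\eta\ge2V(\eta)\{1-V(\eta)\}\gtrsim1$.

\begin{lemma}\label{le:KM}
For a sample of size $n'$ and each fixed $q\ge2$, uniformly in $\eta$,
\[
|E\widehat S_I(t;\eta)-V(\eta)|\lesssim e^{-cn'},\qquad
\Big\|\widehat S_I(t;\eta)-V(\eta)-\frac1{n'}\sum_i\phi_\eta(O_i)\Big\|_q\lesssim\frac1{n'}.
\]
The first bound also holds for the Kaplan--Meier estimator of $S_C(t)$.
\end{lemma}

\begin{proof}
By A1, given $I_\eta=1$, the time $T$ has survival function $S^*(\cdot;\eta)$ and is independent
of $C$. Suppress $\eta$, and let $\bar N,\bar Y$ be the averages of $I_\eta N,I_\eta Y$. Then
$\bar W=\bar N-\int\bar Yd\Lambda^*$ is a martingale whose quadratic variation is at most $1/n'$.
On the event $\bar Y(t)>0$, Duhamel's identity \citep[Section 3.2]{FH} gives, for $u\le t$,
\[
\frac{\widehat S_I(u)}{S^*(u)}-1=-\int_0^uZ\,d\bar W,\qquad
Z(s)=\frac{\widehat S_I(s-)I\{\bar Y(s)>0\}}{S^*(s)\bar Y(s)} .
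\]
The integral has mean zero, and both it and $Z$ are always $O(n')$. Except with probability
$e^{-cn'}$, we have $\bar Y(t)\ge y(t)/2$ and hence $Z\lesssim1$. This proves the first bound.

Burkholder's inequality now gives $\|\sup_{u\le t}|\widehat S_I-S^*|\|_q\lesssim n'^{-1/2}$. The
Dvoretzky--Kiefer--Wolfowitz inequality gives the same bound for $\bar Y-y$, and hence for
$Z-1/y$. Burkholder's inequality applied to $\int(Z-1/y)\,d\bar W$ gives the second bound. For
$S_C(t)$, use all patients and exchange the roles of $T$ and $C$.
\end{proof}

Next, let $U_\ell=E\,m_\ell$. The function $m_\ell(O;\cdot)$ is locally constant where
$|\eta^T\tX|>M\ell$. By Taylor's formula, A4 and A5, for $\|\eta-\eo\|\le1/(2M)$ and small $\ell$,
\begin{gather}
\|\nabla^kU_\ell(\eta)-\nabla^kU(\eta)\|\lesssim\ell^{\beta+1-k}\quad(k=0,1,2),\label{eq:kbias}\\
\|\nabla^km_\ell(O;\eta)\|_\infty\lesssim\ell^{-k},\qquad
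\|\nabla^km_\ell(O;\eta)\|_2\lesssim\ell^{1/2-k}\quad(k=1,2).\label{eq:kvar}
\end{gather}

\begin{lemma}\label{le:pilot}
The event $\cE=\{\|\hat\eta-\eo\|\le\rho\log n\}$ satisfies $P(\cE^c)\lesssim e^{-c\log^2n}$.
\end{lemma}

\begin{proof}
Outside an event of the stated probability, two bounds hold. By Hoeffding's inequality,
$|\bar m-U|\le n^{-1/4}/3$ on the whole net. By Bernstein's inequality with
\eqref{eq:kbias} and \eqref{eq:kvar}, $\|\nabla\bar m_L-\nabla U\|\lesssim\rho\sqrt{\log n}$ at
the net points within $1/(2M)$ of $\eo$. The net point nearest to $\eo$ is then retained, and by
A3 every retained point is within $O(n^{-1/8})$ of $\eo$. Since $U$ is constant along rays,
$\nabla U(\eo)=0$. It follows that $\|\nabla U(\hat\eta)\|\lesssim\rho\sqrt{\log n}$.

A unit vector orthogonal to $\hat\eta$ has a component of size at most $\|\hat\eta-\eo\|$ along
$\eo$. Whenever this distance is small, A4 therefore gives
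\begin{equation}\label{eq:concave}
Q^T\nabla^2U(\eta)Q\preceq-cI_p\qquad(\eta\in\mathcal B).
\end{equation}
The function $u(\gamma)=U(\hat\eta+Q\gamma)-U(\hat\eta)$ attains its maximum $S_C(t)R$ at
$\gamma^*=Q^T\eo/(\hat\eta^T\eo)$, and $\|\hat\eta-\eo\|\le\|\gamma^*\|\le2\|\hat\eta-\eo\|$. By
\eqref{eq:concave}, $\|\gamma^*\|\lesssim\|\nabla u(0)\|\lesssim\rho\sqrt{\log n}$.
\end{proof}

On $\cE$ we have $\|\gamma^*\|=o(r)$. We also use $h/2<\ell_J\le h$.

\begin{lemma}\label{le:legendre}
On $\cE$, $|F(v_1)-S_C(t)R|\lesssim h^{\beta+1}$.
\end{lemma}

\begin{proof}
At $z=1$ the sum telescopes, so
$v_1(\gamma)=U_{\ell_J}(\hat\eta+Q\gamma)-U_{\ell_J}(\hat\eta)$. On the ball $\|\gamma\|\le r$,
this function has bounded $C^{\beta+1}$ norm, and $|v_1-u|\lesssim h^{\beta+1}$ by
\eqref{eq:kbias}. Moreover $\nabla^2v_1\preceq-cI_p/2$. This follows from \eqref{eq:concave},
using \eqref{eq:kbias} if $\beta>1$ and $K\ge0$ if $\beta=1$. Hence $\nabla v_1$ maps the ball
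diffeomorphically onto a set $\Omega$. Denote its inverse by $\gamma(y)$, and put
$v^\star(y)=v_1\{\gamma(y)\}-y^T\gamma(y)$. A change of variables gives
\[
F(v_1)=\int_\Omega\kappa_h(y)v^\star(y)\,dy .
\]

Since $v_1(0)=0$ and $\|\nabla v_1(0)\|=o(r)$, there is $c'>0$ such that $v_1(\gamma)-y^T\gamma$
is negative on $\|\gamma\|=r$ whenever $\|y\|\le c'r$. It then has an interior maximum, so
$\Omega$ contains the ball $\|y\|\le c'r$. In particular
$v^\star(0)=\max v_1=S_C(t)R+O(h^{\beta+1})$.

We have $\nabla v^\star(y)=-\gamma(y)$. By the inverse function theorem, $v^\star$ has bounded
$C^{\beta+1}$ norm on $\|y\|\le c'r$. On $\mathbb R^p$, $\kappa_1$ is a Schwartz function with
integral one, and all its other moments vanish. Subtracting the Taylor polynomial of $v^\star$ of
degree $\lceil\beta\rceil$, we obtain
\[
|F(v_1)-v^\star(0)|\lesssim h^{\beta+1}+\int_{\|y\|>c'r}|\kappa_h(y)|(1+\|y\|)^{\beta+1}dy .
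\]
The last integral is smaller than every power of $n$, since $r/h\ge n^\epsilon$.
\end{proof}

Now fix $q=\beta+3$, so that $n^{-q/2}=o(b_n)$. Put $a=1/7$ if $\beta=1$ and $a=1/6$ if
$\beta>1$. In both cases $a<\beta/(4\beta+2)$.

\begin{lemma}\label{le:main}
If $\epsilon$ and then $c_*$ are chosen small enough, then on $\cE$,
\[
|\tE\widehat R-R|\lesssim b_n,\qquad(\tE|\widehat R-R|^q)^{1/q}\lesssim n^{-1/2-a}.
\]
\end{lemma}

\begin{proof}
All norms are conditional on the first block, and $\|\gamma\|\le r$ throughout. The function
$z\mapsto F(v_z)$ is entire; write it as $\sum_kF_kz^k$. We bound it on the circle of radius
$z_+=2^{\beta-\epsilon}$, and we bound its estimator on the circle of radius
$z_-=2^{-1/2-\epsilon}$. The constants $K_1$ and $K_2$ below depend on $\epsilon$ but not on
$c_*$.

\emph{The outer circle.} We have $\sum_{j\ge0}z_+^j\ell_j^\beta\lesssim\rho$. Thus, for
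$|z|\le z_+$, \eqref{eq:kbias} gives
\begin{equation}\label{eq:outer}
\|\nabla v_z-\nabla v_0\|\le K_1\rho,\qquad\|\nabla v_z\|\lesssim r,\qquad
\|\nabla^2v_z\|\lesssim1+\rho/\ell_J\lesssim\log n .
\end{equation}
Since $v_z(0)=0$, it follows that $|v_z-\gamma^T\nabla v_z|\lesssim r^2$. Since $v_0$ is real, for
$\|\xi\|\le1$ we have
\begin{equation}\label{eq:exp}
|\exp(\ii\xi^T\nabla v_z/h)|\le e^{K_1\rho/h}=n^{K_1c_*}.
\end{equation}

\emph{The inner circle.} We have $\sum_{j\ge0}z_-^j\ell_j^{-1/2}\lesssim L^{-1/2}$. Thus, for
$|z|=z_-$ and $k=1,2$, \eqref{eq:kvar} gives
\begin{equation}\label{eq:inner}
\|\nabla^k\omega\|_2\le K_1L^{-1/2}\ell_J^{1-k},\qquad\|\nabla^k\omega\|_\infty\lesssim h^{-k}.
\end{equation}
Note that $nh^2=1/(c_*^2L\log n)\to\infty$. By Bernstein's inequality, a block average of
$\nabla^k\omega$ differs from its mean in $L_q$ by at most a constant times
$\{(nL)^{-1/2}+(nh)^{-1}\}h^{1-k}\lesssim\rho h^{1-k}$. Together with \eqref{eq:outer}, this
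shows that the sample version of $v_z-\gamma^T\nabla v_z$ has $L_q$ norm $O(r^2)$, and that each
estimated Hessian entry has $L_q$ norm $O(\log n)$.

For the analysis, extend the block in \eqref{eq:poisson} to an infinite independent sequence, so
that $\widehat F$ is defined for every $\nu$. For a bounded complex function $\varphi$,
\[
\tE\prod_{k\le\nu}\varphi(O_k)=\exp[\mu\{\tE\varphi(O)-1\}].
\]
Put $\zeta=\ii\xi^T\nabla\omega/h$. The identity shows that \eqref{eq:poisson} has mean
$\exp(\tE\zeta)=\exp(\ii\xi^T\nabla v_z/h)$. Also $|\zeta|/\mu\lesssim1/(nh^2)\to0$, and
$|1+x|^q\le1+q\,\mathrm{Re}\,x+O(|x|^2)$ for complex $|x|\le1$. Apply the identity with
$\varphi=|1+\zeta/\mu|^q$, and use \eqref{eq:exp} and \eqref{eq:inner}. The $L_q$ norm of
\eqref{eq:poisson} is then at most
\[
\exp\{K_1\rho/h+K_2/(nLh^2)\}=n^{K_1c_*+K_2c_*^2}.
\]

Choose $c_*$ so that $K_1c_*+K_2c_*^2\le\epsilon$. After the determinant is expanded, the factors
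in each term of the integrand of $\widehat F(z)$ come from different blocks. Hence
$\tE\widehat F(z)=F(v_z)$, and their $L_q$ norms multiply. Therefore
\[
\sup_{|z|=z_+}|F(v_z)|+\sup_{|z|=z_-}\|\widehat F(z)\|_q
\lesssim(r/h)^p\,n^\epsilon\,r^2(\log n)^p\lesssim\Gamma_n,\qquad\Gamma_n=\rho^2n^{(p+4)\epsilon}.
\]

\emph{Truncating the series.} By Cauchy's formula, $|F_k|\lesssim\Gamma_nz_+^{-k}$. By the same
formula on the inner circle, the $k$th coefficient of $\widehat F$ has mean $F_k$ and $L_q$ norm
$O(\Gamma_nz_-^{-k})$. Let $D$ be the real part of the sum of these coefficients up to degree $d$.
By \eqref{eq:d},
\begin{align*}
|\tE D-F(v_1)|&\lesssim\Gamma_nz_+^{-d}\le\rho^{\beta+1}n^{-\epsilon}=o(b_n),\\
\|D\|_q&\lesssim\Gamma_nz_-^{-d}\lesssim
\rho^2n^{(p+4)\epsilon}\{\rho^{1-\beta}n^{(p+5)\epsilon}\}^{(1/2+\epsilon)/(\beta-\epsilon)}.
\end{align*}
At $\epsilon=0$ the last expression equals $(\rho\log n/n)^{1/2}$, whose exponent in $n$ is
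$-1/2-\beta/(4\beta+2)$. The exponent is continuous in $\epsilon$ and does not involve $c_*$. We
may therefore fix $\epsilon$ first, so that $\|D\|_q\lesssim n^{-1/2-a}/\log^2n$.

We have $|\widehat D|\le|D|$ and
$\tE|\widehat D-D|\le\tE|D|^q+\|D\|_2P(\nu>n_0)^{1/2}=o(b_n)$. With Lemma~\ref{le:legendre}, this
gives $\tE\widehat D=S_C(t)R+O(b_n)$.

Finally, $\widehat H$ is independent of $\widehat D$ and of the first block, and
$0\le\widehat H\le l+1$. By Lemma~\ref{le:KM},
\[
E\widehat H=\sum_{j=0}^l(1-E\widehat S_{C,1})^j=1/S_C(t)+O(e^{-c\log^2n}).
\]
This proves the first assertion. The second follows from the bound on $\|D\|_q$ and from
$R\lesssim(\rho\log n)^2\lesssim n^{-1/2-a}$.
\end{proof}

Off $\cE$ we still have $|\widehat R|\le l+1$, so by Lemma~\ref{le:pilot} the contribution of
$\cE^c$ to any fixed moment is smaller than every power of $n$. Write
\begin{equation}\label{eq:decomp}
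\widehat\Psi_1-\Psi=\{\widehat S_I(t;\hat\eta)-V(\hat\eta)\}+\{(\widehat R_1+\widehat R_2)/2-R\}.
\end{equation}
By Lemmas~\ref{le:KM} and \ref{le:main}, this has mean $O(b_n)$ and $L_q$ norm $O(n^{-1/2})$. The
same holds for $\widehat\Psi_2$. Since $1/M\le\Psi\le1-1/M$, the change caused by projecting their
average onto $[0,1]$ has first and second absolute moments $O(n^{-q/2})$. This proves (i).

Let $\varpi=P\{g_\eta(X)\ne g_{\eo}(X)\}$, which is $O(\|\eta-\eo\|)$ by A2 and A5. When $\eo$ is
replaced by $\eta$, both $V$ and $y_\eta$ change by at most $\varpi$. The measure
$d\Lambda^*=dE(I_\eta N)/y_\eta$ changes by $O(\varpi)$ in total variation on $[0,t]$. Hence
\begin{equation}\label{eq:phi}
\|\phi_\eta-\phi_{\eo}\|_2^2\lesssim\|\eta-\eo\| .
\end{equation}
The pilot is independent of the evaluation half. So \eqref{eq:decomp}, \eqref{eq:phi} and
Lemmas~\ref{le:KM}, \ref{le:pilot} and \ref{le:main}, applied to both halves, give
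\[
\Big\|\widehat\Psi_B-\Psi-\frac1n\sum_{i=1}^n\phi_{\eo}(O_i)\Big\|_2=o(n^{-1/2})
\]
uniformly over $\cP$. Lemma~\ref{le:KM} at $\eo$ now gives (ii), and the central limit theorem
gives (iii).

\subsection{Proof of Theorem 3}

For (i), take $f$ equal to the identity in Section~\ref{sec:example}. Then
$16G(\theta)=\theta^2/2-\theta L\int_0^1\psi$, and $w(\theta)=-G(\theta)$ satisfies the condition
of Lemma~\ref{le:smooth}. Let $\Pi_j(w)$ be the probability of $\{\widehat\Psi_L>\Psi_0\}$ under
$P_{f_{\theta_j},\,w-G(\theta_j)}$. For small $c_1$, the lemma gives $\cD\Pi_j(0)=o(b_n)$.

Put $w_j=-(-1)^j\Delta$. By \eqref{eq:osc}, the target under this law is $\Psi_0+w-w_j$. Hence
$|\Pi_j(w_j)-\alpha|\le e_n$, and so $|\cD\Pi_j(w_j)|\le e_n$.

We next bound the slope of $\Pi_j$. Let $\bar\varsigma=\sup_P\varsigma_P$. Since the limit is of
Wald type, there is $c_2>0$ such that, for each fixed $x\in(0,1]$ and uniformly in $j$,
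\[
\Pi_j(w_j+x/\sqrt n)-\Pi_j(w_j)\ge\Phi(x/\bar\varsigma-z_\alpha)-\alpha-o(1)\ge c_2x-o(1).
\]
The density of one triple $(X,A,B)$ is affine in $w$. Its score $s_i$ has mean zero and variance
at most $16/3$. Thus $|\Pi_j''|\le\|\sum_{i\ne k}s_is_k\|_2\le8n$. Take $x=\min(1,c_2/32)$. The
mean value theorem and $\sqrt n\Delta\to0$ now give $\Pi_j'(w)\ge c_2\sqrt n/2$ for
$|w|\le\Delta$. It follows that
\[
(-1)^j\{\Pi_j(0)-\Pi_j(w_j)\}\ge c_2\sqrt n\,\Delta/2 .
\]
Averaging with the weights $2^{-k_n}\binom{k_n}{j}$ yields
$e_n+o(b_n)\ge c_2\sqrt n\,\Delta/2$. This proves (i).

For (ii), by Lemma~\ref{le:pilot} it suffices to work on $\cE$. Write $\sigma=\sigma(\hat\eta)$.
Use the Berry--Esseen theorem for the linear term in Lemma~\ref{le:KM}, and Markov's inequality
with a high moment for the remainder. Given the training half, the distribution function of
$\sqrt{n_1}\{\widehat S_I(t;\hat\eta)-V(\hat\eta)\}/\sigma$ is then uniformly within
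$O(n^{-1/2+\epsilon'})$ of $\Phi$. By Lemma~\ref{le:KM}, the Dvoretzky--Kiefer--Wolfowitz
inequality for $\bar N$ and $\bar Y$, and integration by parts,
$|\hat\sigma/\sigma-1|\lesssim n^{-1/2+\epsilon'}$ except with probability $O(1/n)$.

Put $\zeta_k=\sqrt{n_1}(\widehat R_k-R)/\sigma$ and $\zeta_\pm=(\zeta_1\pm\zeta_2)/2$.
Lemma~\ref{le:main} gives $|\tE\zeta_k|\lesssim\sqrt n\,b_n$ and $\tE|\zeta_k|^3\lesssim n^{-3a}$.
These facts and \eqref{eq:phi} show that \eqref{eq:limit} is of Wald type, with
$\varsigma_P=\sqrt2\,\sigma(\eo)$. They also show that its coverage given the first block is
\[
\tE\,\Phi\{z_\alpha(1+\zeta_-^2)^{1/2}-\zeta_+\}+O(n^{-1/2+\epsilon'}).
\]
The function of $(\zeta_+,\zeta_-)$ inside this expectation has bounded third derivatives, so it
equals
\[
1-\alpha-\Phi'(z_\alpha)\{\zeta_++z_\alpha(\zeta_+^2-\zeta_-^2)/2\}+O(|\zeta_+|^3+|\zeta_-|^3).
\]
The two copies are conditionally independent, so
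$\tE(\zeta_+^2-\zeta_-^2)=\tE(\zeta_1\zeta_2)=(\tE\zeta_1)^2$. The coverage error is therefore
$O(\sqrt n\,b_n+n^{-3a}+n^{-1/2+\epsilon'})$. Here $n^{-3a}=n^{-1/2}$ if $\beta>1$, and
$n^{-3a}=n^{-3/7}=o(\sqrt n\,b_n)$ if $\beta=1$. This proves (ii).

\begin{thebibliography}{99}

\bibitem[Beskos et~al.(2006)]{Beskos}
Beskos, A., Papaspiliopoulos, O., Roberts, G.~O., and Fearnhead, P. (2006). Exact and
computationally efficient likelihood-based estimation for discretely observed diffusion processes.
\emph{J. R. Stat. Soc. B}, 68:333--382.

\bibitem[Cai and Low(2011)]{CL}
Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal
estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041.

\bibitem[Chen et~al.(2025)]{CCG}
Chen, X., Chen, Z., and Gao, W.~Y. (2025). Inference on welfare and value functionals under
optimal treatment assignment. arXiv:2510.25607.

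\bibitem[Crippa(2024)]{Crippa}
Crippa, F. (2024). Regret analysis in threshold policy design. arXiv:2404.11767.

\bibitem[Dentcheva and Lin(2021)]{DL}
Dentcheva, D. and Lin, Y. (2021). Bias reduction in sample-based optimization. arXiv:2103.07553.

\bibitem[Derumigny and Schmidt-Hieber(2023)]{DSH}
Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off.
\emph{Ann. Statist.}, 51:1510--1533.

\bibitem[Fleming and Harrington(1991)]{FH}
Fleming, T.~R. and Harrington, D.~P. (1991). \emph{Counting Processes and Survival Analysis}.
Wiley.

\bibitem[Hirano and Porter(2012)]{HP}
Hirano, K. and Porter, J.~R. (2012). Impossibility results for nondifferentiable functionals.
\emph{Econometrica}, 80:1769--1790.

\bibitem[Horowitz(1992)]{Horowitz}
Horowitz, J.~L. (1992). A smoothed maximum score estimator for the binary response model.
\emph{Econometrica}, 60:505--531.

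\bibitem[Jiang et~al.(2014)]{JLSD}
Jiang, R., Lu, W., Song, R., and Davidian, M. (2014). On estimation of optimal treatment regimes
for maximizing $t$-year survival probability. arXiv:1407.7820.

\bibitem[Jiao and Han(2020)]{JH}
Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series.
\emph{IEEE Trans. Inform. Theory}, 66:4392--4418.

\bibitem[Kim and Pollard(1990)]{KP}
Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.}, 18:191--219.

\bibitem[Lepski et~al.(1999)]{LNS}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a
regression function. \emph{Probab. Theory Related Fields}, 113:221--253.

\bibitem[Luedtke and van~der Laan(2016)]{LvdL}
Luedtke, A.~R. and van~der Laan, M.~J. (2016). Statistical inference for the mean outcome under a
possibly non-unique optimal treatment strategy. \emph{Ann. Statist.}, 44:713--742.

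\bibitem[Robins et~al.(2008)]{Robins}
Robins, J., Li, L., Tchetgen, E., and van~der Vaart, A. (2008). Higher order influence functions
and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in
Honor of David A. Freedman}, 335--421. Institute of Mathematical Statistics.

\bibitem[Whitehouse et~al.(2025)]{Whitehouse}
Whitehouse, J., Chen, Q., Austern, M., and Syrgkanis, V. (2025). Inference on optimal policy
values and other irregular functionals via softmax smoothing. arXiv:2507.11780, revised 2026.

\bibitem[Zhang et~al.(2012)]{Zhang}
Zhang, B., Tsiatis, A.~A., Laber, E.~B., and Davidian, M. (2012). A robust method for estimating
optimal treatment regimes. \emph{Biometrics}, 68:1010--1018.

\bibitem[Zhou and Li(2019)]{ZL}
Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in
Gaussian shift model. arXiv preprint.

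\end{thebibliography}

\end{document}
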